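\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}

\setlist[enumerate]{label=(\roman*)}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\argmin}{\operatorname*{argmin}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Proj}{\operatorname{Proj}}

\begin{document}

\title{\bfseries The cost of weighted proximal steps in constrained multiobjective DC-type optimization}
\author{Claude}
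\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The proximal subgradient algorithm of Tuyen, Dao, and Nghi decreases $m$ DC-type objectives simultaneously by minimizing a maximum of $m$ models over a closed, possibly nonconvex set. We study the cost of replacing this subproblem by proximal steps on weighted sums. The task is to find an $\varepsilon$-stationary point at which no objective exceeds its initial value by more than $\eta$, when the objectives are $G$-Lipschitz on the constraint set and cannot all be decreased by more than $\Delta$. For linear objectives, one max-type step does this with $\eta=0$. We show that, for $m\geq 2$, $\eta\leq\Delta/8$, and $\varepsilon\leq G/(110\sqrt{\log_2 m})$, every randomized algorithm needs $\Omega(G^2\varepsilon^{-2}\log m\,\log(\Delta/\eta))$ weighted steps in the worst case over compact sets in high dimension. An algorithm with softmax weights attains this bound. It also handles general DC-type objectives, at an additional cost of the order of the iteration bound for the max-type method. For $\eta=0$, no dimension-free bound exists, even with two linear objectives.
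\end{abstract}

\noindent{\bfseries Keywords:}
DC programming, lower bounds, multiobjective optimization, oracle complexity, proximal subgradient algorithm.

\noindent{\bfseries Mathematics Subject Classification (MSC 2020):}
90C26, 90C29, 90C60, 68Q25.

\section{Introduction}

A descent method for a multiobjective problem looks for a stationary point that is at least as good as the starting point in every objective. The second requirement distinguishes it from scalarization, since minimizing any one objective already produces a stationary point. The usual way to meet this requirement is to minimize, at each iteration, the maximum of local models of the objectives. This is done in the steepest descent method of \cite{FS} and in the proximal gradient method of \cite{TFY19}, whose iteration complexities are studied in \cite{FVV,TFY23}.

Tuyen, Dao, and Nghi \cite{TDN} carry this construction over to objectives $f_i+g_i-h_i$, where $f_i$ is locally Lipschitz, $g_i$ is smooth, and $h_i$ is weakly convex, on an arbitrary closed set $S$. They prove simultaneous descent and stationarity of cluster points. They also write their subproblem as a min-max problem over weights in the simplex. When $f_i$ and $S$ are convex, as in their experiments, the minimum and the maximum can be interchanged, and the step reduces to proximal steps on weighted sums and a search for the weights. Without convexity the interchange fails. Yet weighted steps are often the only ones available: for example, $S$ may have an explicit projection, while its max-type subproblem has no explicit solution.

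In this paper, we ask how far the guarantees of \cite{TDN} extend to algorithms that use only weighted steps. The weights, the stepsizes, and the proximal centers may be chosen adaptively and at random, and every step is solved to global optimality. We count the steps needed to find an $\varepsilon$-stationary point at which no objective has increased by more than $\eta$. The $m\geq2$ objectives are $G$-Lipschitz on $S$ and cannot all be decreased by more than $\Delta$.

Our main result is a lower bound (Theorem~\ref{t:lower}). If $\eta\leq\Delta/8$ and $\varepsilon\leq G/(110\sqrt{\log_2m})$, then in sufficiently high dimension every algorithm needs
\begin{align}\label{eq:rate}
\Omega\left(\frac{G^2}{\varepsilon^2}\,\log m\,\log\frac{\Delta}{\eta}\right)
\end{align}
weighted steps on some instance with \emph{linear} objectives and a compact constraint set. On the same instance, \emph{one} iteration of the algorithm of \cite{TDN} solves the problem with $\eta=0$. We also give an algorithm (Theorem~\ref{t:upper}) that matches \eqref{eq:rate} in all its parameters. For general DC-type objectives, it needs an additional number of steps of the order of the iteration bound for \cite{TDN}. Thus the max-type subproblem can be avoided for every $\eta>0$, and \eqref{eq:rate} is the price. For $\eta=0$, no number of weighted steps suffices in all dimensions (Corollary~\ref{c:exact}).

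The upper bound combines known tools. Log-sum-exp smoothing of a maximum is classical \cite{Nes}, and it underlies the smooth Tchebycheff scalarization of \cite{Lin}. Entropic weight updates give an $O(\varepsilon^{-2})$ bound with a $\log m$ term for smooth multiobjective problems in \cite{CMJ}. Our rule of tying the smoothing parameter to the decrease already achieved is in the spirit of the method of centers \cite{Huard}.

For the lower bound, we use the standard device of a chain of random orthogonal directions, of which each query reveals at most one; see \cite{WS} for convex proximal oracles and \cite{CDHS} for smooth nonconvex problems. The closest results that we know are the lower bounds of \cite{LLX} for affinely constrained composite problems and the $\Omega(\varepsilon^{-2})$ bounds of \cite{Barrier}, which cover exact projection oracles. These concern a single objective, and a single linear objective on a compact set requires only one projection. Our bound comes entirely from the conflict between the objectives. To our knowledge, neither the bound for linear objectives nor its two logarithmic factors have been obtained before.

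Section~\ref{s:prelim} collects the tools we need. Section~\ref{s:max} defines approximate solutions and compares the two kinds of steps. Section~\ref{s:algo} presents the algorithm and its complexity, and Section~\ref{s:lower} proves the lower bound. Section~\ref{s:conclu} states what remains open.

\section{Preliminaries}
\label{s:prelim}

We use the Euclidean norm $\|\cdot\|$, and $\Proj_S(z)$ denotes the set of points of $S$ nearest to $z$. For $x\in S$, the regular normal cone $\widehat N_S(x)$ consists of the vectors $\nu$ such that $\langle\nu,x'-x\rangle\leq o(\|x'-x\|)$ as $x'\to x$ in $S$. The limiting normal cone $N_S(x)$ consists of all limits of vectors $\nu_k\in\widehat N_S(x_k)$ with $x_k\to x$ in $S$. The limiting subdifferential is denoted by $\partial$; see \cite{Mor}. We put
\begin{align*}
I:=\{1,\dots,m\},\qquad \Lambda:=\Big\{\lambda\in\R^m_+\ \Big|\ \sum_{i\in I}\lambda_i=1\Big\}.
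\end{align*}
The first lemma combines the Fermat rule with the sum and maximum rules.

\begin{lemma}[See \cite{Mor}]\label{l:fermat}
Let $S$ be closed, let $\varphi_i$, $i\in I$, be locally Lipschitz, and let $\psi$ be continuously differentiable. If $\lambda\in\Lambda$ and $\bar x$ minimizes $\sum_i\lambda_i\varphi_i+\psi$ on $S$, then
\begin{align*}
0\in\sum_{i\in I}\lambda_i\partial\varphi_i(\bar x)+\nabla\psi(\bar x)+N_S(\bar x).
\end{align*}
If $\bar x$ minimizes $\max_i\varphi_i+\psi$ on $S$, then this inclusion holds for some $\lambda\in\Lambda$.
\end{lemma}

\begin{lemma}[Hoeffding's lemma, see \cite{Hoe}]\label{l:hoeffding}
If $\lambda\in\Lambda$, $\tau>0$, and $|d_i|\leq r$ for all $i\in I$, then
\begin{align*}
\tau\ln\sum_{i\in I}\lambda_i\exp(d_i/\tau)\leq\sum_{i\in I}\lambda_id_i+\frac{r^2}{2\tau}.
\end{align*}
\end{lemma}

\section{Approximate solutions and the max-type step}
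\label{s:max}

We consider the problem
\begin{align}\label{eq:prob}
\min_{x\in S}\ (F_1(x),\dots,F_m(x))^\top,\qquad F_i:=f_i+g_i-h_i,\tag{MP}
\end{align}
where $m\geq2$ and $S\subseteq\R^n$ is closed. The functions $f_i,g_i,h_i\colon\R^n\to\R$ are such that $f_i$ is locally Lipschitz, $\nabla g_i$ is $\ell$-Lipschitz, and $h_i+\frac\beta2\|\cdot\|^2$ is convex, with $\ell,\beta\geq0$. Given a starting point $x^0\in S$, let
\begin{align*}
\Psi(x):=\max_{i\in I}\,(F_i(x)-F_i(x^0)).
\end{align*}
We assume that, for some $G,\Delta>0$,
\begin{align}\label{eq:assume}
\text{each $F_i$ is $G$-Lipschitz on $S$,\quad and\quad $\Psi\geq-\Delta$ on $S$.}\tag{A}
\end{align}

Since $\partial h_i$ need not be continuous, we allow it to be evaluated at a nearby point. To this end, fix $\delta>0$. When all $h_i$ vanish, $\delta$ plays no role and we take $\delta=+\infty$.

\begin{definition}
Let $\varepsilon>0$, $\eta\geq0$, and $x\in S$. We say that
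\begin{enumerate}
\item $x$ is \emph{$\varepsilon$-stationary} if there are $\lambda\in\Lambda$ and $x'\in S$ with $\|x'-x\|\leq\delta$ such that
\begin{align*}
\dist\Big(0,\ \sum_{i\in I}\lambda_i\big(\partial f_i(x)+\nabla g_i(x)-\partial h_i(x')\big)+N_S(x)\Big)\leq\varepsilon;
\end{align*}
\item $x$ is an \emph{$(\varepsilon,\eta)$-solution} if it is $\varepsilon$-stationary and $\Psi(x)\leq\eta$.
\end{enumerate}
\end{definition}

Setting $\varepsilon=\delta=0$ in (i) gives the stationarity notion of \cite{TDN}. From now on,
\begin{align*}
\kappa:=\ell+\beta+\varepsilon/\delta.
\end{align*}
For $x\in S$ and $u_i\in\partial h_i(x)$, consider the models
\begin{align*}
q_i(x'):=f_i(x')-f_i(x)+\langle\nabla g_i(x)-u_i,x'-x\rangle
\end{align*}
and the subproblem
\begin{align}\label{eq:step}
x^+\in\argmin_{x'\in S}\Big(\varphi(x')+\frac1{2\gamma}\|x'-x\|^2\Big).
\end{align}
The choice $\varphi=\max_iq_i$ is the \emph{max-type step} of \cite[Algorithm~1]{TDN}. The choice $\varphi=\sum_i\lambda_iq_i$ is one call to the following oracle, with center $z=x-\gamma\sum_i\lambda_i(\nabla g_i(x)-u_i)$.

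\begin{definition}
Given $\lambda\in\Lambda$, $\gamma>0$, and any $z\in\R^n$, the \emph{weighted proximal oracle} returns
\begin{align*}
\mathcal O(\lambda,\gamma,z):=\argmin_{x\in S}\Big(\sum_{i\in I}\lambda_if_i(x)+\frac1{2\gamma}\|x-z\|^2\Big).
\end{align*}
A call to this oracle is a \emph{weighted step}.
\end{definition}

Our algorithm uses an arbitrary element of this set. Our lower bound holds even if the whole set is revealed. The next lemma follows the proof of the convergence theorem in \cite{TDN}.

\begin{lemma}\label{l:step}
Let $\gamma>0$ satisfy $2\kappa\gamma\leq1$, and let $\varphi$ be $\max_iq_i$ or $\sum_i\lambda_iq_i$ with $\lambda\in\Lambda$. Then the following hold:
\begin{enumerate}
\item $F_i(x')-F_i(x)\leq q_i(x')+\frac\kappa2\|x'-x\|^2$ for all $x'\in S$ and $i\in I$.
\item Subproblem \eqref{eq:step} has a solution, and every solution satisfies $\varphi(x^+)\leq-\frac1{2\gamma}\|x^+-x\|^2$.
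\item If $\|x^+-x\|\leq\frac23\gamma\varepsilon$, then $x^+$ is $\varepsilon$-stationary.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): Add the descent inequality for $g_i$ and the subgradient inequality for the weakly convex function $h_i$.

(ii): By (i) and \eqref{eq:assume}, $q_i(x')\geq-G\|x'-x\|-\frac\kappa2\|x'-x\|^2$ on $S$. The objective of \eqref{eq:step} is therefore coercive on $S$ and attains its minimum. Comparing with $x'=x$ gives the inequality.

(iii): By Lemma~\ref{l:fermat}, there is $\lambda\in\Lambda$ such that
\begin{align*}
0\in\sum_{i\in I}\lambda_i\big(\partial f_i(x^+)+\nabla g_i(x)-u_i\big)+\frac1\gamma(x^+-x)+N_S(x^+).
\end{align*}
Replacing $\nabla g_i(x)$ by $\nabla g_i(x^+)$ and dropping the term $\frac1\gamma(x^+-x)$ produces an error of at most $(\ell+\frac1\gamma)\|x^+-x\|\leq\frac3{2\gamma}\|x^+-x\|\leq\varepsilon$. Moreover, $\|x^+-x\|\leq\gamma\varepsilon\leq\delta$, because $\varepsilon/\delta\leq\kappa\leq\frac1{2\gamma}$.
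\end{proof}

\begin{proposition}[Complexity of the max-type method]\label{p:max}
If $\gamma>0$ and $2\kappa\gamma\leq1$, then max-type steps with stepsize $\gamma$ reach an $(\varepsilon,0)$-solution within $\lceil9\Delta/(\gamma\varepsilon^2)\rceil$ iterations. Thus $\lceil18\kappa\Delta/\varepsilon^2\rceil$ iterations suffice if $\kappa>0$, and one iteration suffices if $\kappa=0$.
\end{proposition}
\begin{proof}
By Lemma~\ref{l:step}(i) and (ii), a step decreases every $F_i$ by at least $\|x^+-x\|^2/(4\gamma)$. A step longer than $\frac23\gamma\varepsilon$ therefore decreases $\Psi$ by more than $\gamma\varepsilon^2/9$. By \eqref{eq:assume}, there are fewer than $9\Delta/(\gamma\varepsilon^2)$ such steps, and Lemma~\ref{l:step}(iii) applies to the first step that is not of this kind. For the last assertion, take $\gamma=1/(2\kappa)$ if $\kappa>0$ and $\gamma=9\Delta/\varepsilon^2$ if $\kappa=0$.
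\end{proof}

Without convexity, a max-type step need not be a weighted step from the same point, whatever the weights.

\begin{example}\label{e:gap}
Let $S=\R\times[-1,+\infty)$, $x^0=0$, $g_i=h_i=0$, and
\begin{align*}
f_1(a,b)=a-\tfrac12|a|+\tfrac14b,\qquad f_2(a,b)=-a-\tfrac12|a|+\tfrac14b.
\end{align*}
Then $\Psi(a,b)=\frac12|a|+\frac14b$. The max-type step from $x^0$ gives $(0,-\min\{\gamma/4,1\})$, where both objectives are smaller. Every $(a,b)\in\mathcal O(\lambda,\gamma,x^0)$ has $|a|=\gamma(|\lambda_1-\lambda_2|+\frac12)$ and $b\geq-\gamma/4$, so that $\Psi(a,b)\geq3\gamma/16>0$. Hence every weighted step centered at $x^0$ increases one of the objectives.
\end{example}

\section{An algorithm with weighted steps}
\label{s:algo}

Example~\ref{e:gap} suggests giving up monotonicity of the individual objectives. We instead decrease a smoothed version of $\Psi$. The smoothing parameter is proportional to the slack $\eta-\Psi$ and is updated whenever the slack has doubled.

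\begin{algorithm}\label{algo}\leavevmode
\begin{description}
\item[$\triangleright$ Step 1.] Let $\varepsilon,\eta>0$. Set $k=0$ and $D=\eta$.
\item[$\triangleright$ Step 2.] Set $\tau=D/(2\ln m)$ and $\gamma=1/(2\kappa+2G^2/\tau)$. For $i\in I$, take $u_i^k\in\partial h_i(x^k)$. Let $\lambda^k\in\Lambda$ have entries proportional to $\exp((F_i(x^k)-F_i(x^0))/\tau)$, and find
\begin{align*}
x^{k+1}\in\mathcal O\Big(\lambda^k,\ \gamma,\ x^k-\gamma\sum_{i\in I}\lambda_i^k(\nabla g_i(x^k)-u_i^k)\Big).
\end{align*}
\item[$\triangleright$ Step 3.] If $\|x^{k+1}-x^k\|\leq\frac23\gamma\varepsilon$, return $x^{k+1}$.
\item[$\triangleright$ Step 4.] If $\eta-\Psi(x^{k+1})\geq2D$, set $D=\eta-\Psi(x^{k+1})$. Increase $k$ by one and go to Step~2.
\end{description}
\end{algorithm}

\begin{theorem}[Upper bound]\label{t:upper}
Under \eqref{eq:assume}, all iterates of Algorithm~\ref{algo} satisfy $\Psi(x^k)<\eta$. The algorithm returns an $(\varepsilon,\eta)$-solution after at most
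\begin{align*}
\frac{54\kappa(\Delta+\eta)}{\varepsilon^2}+\Big(1+\frac{54G^2\ln m}{\varepsilon^2}\Big)\Big(1+\log_2\Big(1+\frac\Delta\eta\Big)\Big)
\end{align*}
weighted steps.
\end{theorem}
\begin{proof}
Call a maximal run of iterations with the same $D$ a \emph{phase}. A phase starts at a point where $\Psi=\eta-D$. Within the phase, let
\begin{align*}
\Phi(x):=\tau\ln\sum_{i\in I}\exp\big((F_i(x)-F_i(x^0))/\tau\big),\qquad\text{so that}\qquad\Psi\leq\Phi\leq\Psi+\frac D2.
\end{align*}
Put $s:=\|x^{k+1}-x^k\|$ and $d_i:=F_i(x^{k+1})-F_i(x^k)$. Then $|d_i|\leq Gs$. Lemma~\ref{l:hoeffding} and Lemma~\ref{l:step}(i) and (ii) give
\begin{align*}
\Phi(x^{k+1})-\Phi(x^k)=\tau\ln\sum_{i\in I}\lambda_i^k\exp(d_i/\tau)\leq-\frac{s^2}{2\gamma}+\frac{\kappa s^2}2+\frac{G^2s^2}{2\tau}=-\frac{s^2}{4\gamma}.
\end{align*}
Hence $\Psi\leq\Phi\leq\eta-D/2$ at all iterates of the phase. Together with Lemma~\ref{l:step}(iii), this shows that the returned point is an $(\varepsilon,\eta)$-solution.

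Every iteration of the phase except the last decreases $\Phi$ by more than $\gamma\varepsilon^2/9$ and ends at a point where $\Phi\geq\Psi>\eta-2D$. The number of iterations in the phase is therefore at most
\begin{align*}
1+\frac{3D/2}{\gamma\varepsilon^2/9}=1+\frac{27\kappa D+54G^2\ln m}{\varepsilon^2}.
\end{align*}
The values of $D$ lie in $[\eta,\eta+\Delta]$ and at least double from one phase to the next. So there are at most $1+\log_2(1+\Delta/\eta)$ phases, and these values sum to at most $2(\Delta+\eta)$. Summing over the phases gives the bound.
\end{proof}

For $\eta\leq\Delta$, the first term is no larger in order than the bound in Proposition~\ref{p:max}. We show next that the second term cannot be improved.

\section{The lower bound}
\label{s:lower}

In this section, $g_i=h_i=0$ and $f_i=F_i$ is linear. Then $\kappa=0$ and
\begin{align}\label{eq:proj}
\mathcal O(\lambda,\gamma,z)=\Proj_S\Big(z-\gamma\sum_{i\in I}\lambda_i\nabla F_i\Big).
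\end{align}
An algorithm knows the objectives and all parameters, and it learns about $S$ only through the oracle. Its queries and its output are measurable functions of a random seed and of the previous answers.

\begin{theorem}[Lower bound]\label{t:lower}
Let $m\geq2$, $G,\Delta>0$, $0<\eta\leq\Delta/8$, and $0<\varepsilon\leq G/(110\sqrt{\log_2m})$. There exist $n$ and linear functions $F_1,\dots,F_m$ on $\R^n$ with the following property. For every randomized algorithm that takes at most
\begin{align*}
10^{-6}\,\frac{G^2}{\varepsilon^2}\,\log_2m\,\log_2\frac\Delta\eta
\end{align*}
weighted steps, there is a compact set $S$ containing $x^0=0$ such that \eqref{eq:assume} holds and the output is an $(\varepsilon,\eta)$-solution with probability less than $1/2$.
\end{theorem}

The main part of $S$ is a union of segments along which a time coordinate $t$ increases and all objectives decrease. Each step of time is passed either by a \emph{link}, which moves in a new hidden direction, or by a \emph{skip}, which enlarges a known vector $w$ with a free choice of signs. Skips raise the worst objective, so a solution must use many links. However, the signs can be randomized so that a skip leaves the mean of $w$ unchanged, and its variance is then smaller than the squared length of a link. A projection will therefore prefer skips to unexplored links. Time scales that double give the factor $\log(\Delta/\eta)$, and working on the coordinates of $w$ one at a time gives the factor $\log m$.

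\subsection{Construction}

Fix integers $E\geq2$ and $M\geq L\geq1$ with $2^L\leq m$.

\paragraph{Time.} Starting from $t=0$, we lay out $E$ consecutive \emph{epochs}. Epoch $e$ consists of $L$ \emph{blocks} of duration $2^e$, of \emph{types} $1,\dots,L$ in this order. It ends at time $L(2^{e+1}-2)$. Each block is divided into $M$ equal \emph{steps}, so there are $H:=ELM$ steps in all. Step $k$ occupies the interval $[t_{k-1},t_k]$. We write $j(k)$ for the type of its block and, if it lies in epoch $e$, we put
\begin{align*}
r_k:=2^e/\sqrt M.
\end{align*}

For $j=1,\dots,L$, let $\phi_j$ be the continuous function that is affine on each block, equals $1$ at the endpoints of the blocks of type $j$, and equals $0$ at all other block endpoints. Thus $\phi_j=1$ on the blocks of type $j$. On any block, at most three of the $\phi_j$ are nonzero and at most two are nonconstant, with slopes $\pm2^{-e}$ in epoch $e$. Put
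\begin{align*}
\alpha_j(t):=\phi_j(t)+\sqrt L\,(1-\phi_j(t))\geq1.
\end{align*}

\paragraph{Words.} A \emph{word} $\omega$ of length $k\in\{0,\dots,H-1\}$ labels each of the steps $1,\dots,k$ as a link or a skip. An epoch is \emph{heavy} for $\omega$ if all its steps are labeled and more than half of them are skips. The word is \emph{admissible} if no link comes after a heavy epoch. Let $W(\omega)$ be the finite set of all $w\in\R^L$ such that
\begin{align*}
w_j^2=\sum\{r_s^2\mid s\text{ is a skip of }\omega,\ j(s)=j\},\qquad j=1,\dots,L.
\end{align*}

\paragraph{Segments.} Let $v_1,\dots,v_H$ be orthonormal vectors in $\R^d$, where $d>H$ will be chosen later. We write points of $\R^n=\R\times\R^L\times\R^L\times\R^d$ as $x=(t,a,b,y)$, or as $x=(c,y)$ with $c=(t,a,b)$. Let $\omega$ be an admissible word of length $k$ whose links are the steps $s_1<\dots<s_p$, and let $w\in W(\omega)$. For $t\in[t_k,t_{k+1}]$, define $X_{\omega,w}(t):=(t,a,b,y)$ by
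\begin{align*}
a_j&:=\sqrt L\,(1-\phi_j(t))\,w_j,\qquad b_j:=\phi_j(t)\,w_j,\\
y&:=2\sum_{l=1}^p\alpha_{j(s_l)}(t)\,r_{s_l}v_l+2\,\frac{t-t_k}{t_{k+1}-t_k}\,r_{k+1}v_{p+1}.
\end{align*}
Note that the $l$-th link uses $v_l$, whichever step it occupies. The map $X_{\omega,w}$ is affine in $t$. Let $S^\circ$ be the union of all the resulting segments. It contains $x^0=0$.

Suppose that $k+1<H$ and that the word $\omega^+$ obtained by appending a link to $\omega$ is admissible. Since $\alpha_{j(k+1)}(t_{k+1})=1$, we have $X_{\omega,w}(t_{k+1})=X_{\omega^+,w}(t_{k+1})$, so the segment has a continuation in $S^\circ$. In all other cases we call the point $X_{\omega,w}(t_{k+1})$ \emph{terminal}.

\paragraph{Objectives.} Choose $\sigma^1,\dots,\sigma^m\in\{-1,1\}^L$ so that every sign vector occurs, and let
\begin{align*}
F_i(t,a,b,y):=-t+10\sum_{j=1}^L\sigma^i_j\Big(\frac{a_j}{\sqrt L}+b_j\Big).
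\end{align*}
Then $\Psi=-t+10\|a/\sqrt L+b\|_1$. Along the segments,
\begin{align}\label{eq:values}
F_i(X_{\omega,w}(t))=-t+10\langle\sigma^i,w\rangle,\qquad\Psi(X_{\omega,w}(t))=-t+10\|w\|_1.
\end{align}

\paragraph{The constraint set.} We add a set that absorbs very distant queries. Let $R\geq1$ bound the norms of all points of $S^\circ$, and let $C:=\{c\mid(c,y)\in S^\circ\text{ for some }y\}$. Let $\hat c$ be the vector with $a_1=\rho>0$ and all other entries zero, and put
\begin{align*}
B:=\{(c\pm\hat c,\,y)\mid c\in C,\ \|y\|\leq R+2\rho\},\qquad S:=S^\circ\cup B.
\end{align*}
Since $C$ is bounded, we can fix $\rho$ so large that $\Psi\geq2L$ on $B$. The objects $R$, $C$, and $\rho$ depend only on $E$, $L$, and $M$, and not on $d$ or the vectors $v_l$. The set $S$ is compact.

\subsection{Properties of the construction}

\begin{lemma}\label{l:constants}
Each $F_i$ is $27$-Lipschitz on $S$, and $\Psi\geq-2^{E+1}L$ on $S$.
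\end{lemma}
\begin{proof}
At a point of $S$, the vector $b$ has at most three nonzero entries. Hence, for $x,\tilde x\in S$,
\begin{align*}
|F_i(x)-F_i(\tilde x)|\leq|t-\tilde t|+10\|a-\tilde a\|+10\sqrt6\,\|b-\tilde b\|\leq\sqrt{701}\,\|x-\tilde x\|.
\end{align*}
The second assertion follows from $\Psi\geq-t$ and $t\leq2^{E+1}L$.
\end{proof}

\begin{lemma}[Solutions use many links]\label{l:solutions}
Let $0<\varepsilon_0<1/(4\sqrt M)$, and let $x=(c,y)$ be an $(\varepsilon_0,L)$-solution. Then $\|y\|\leq R$ and
\begin{align*}
\langle y,v_l\rangle\geq4/\sqrt M\qquad\text{for }l=1,\dots,\lceil(E-1)LM/2\rceil.
\end{align*}
\end{lemma}
\begin{proof}
Since $\Psi(x)\leq L$, we have $x\in S^\circ\setminus B$, and so $\|y\|\leq R$.

We first show that $x$ is terminal. Consider a segment $X=X_{\omega,w}$ whose time interval lies in epoch $e$. Let $P_j$ be the sum of $r_s^2$ over the links of $\omega$ of type $j$. A block in epoch $e'$ contributes $4^{e'}$ in total to the sum of the $r_s^2$, so $w_j^2+P_j\leq\frac43\,4^e$. Therefore
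\begin{align*}
\|\dot X\|^2=1+\sum_{j=1}^L\dot\phi_j^2\Big((L+1)w_j^2+4(\sqrt L-1)^2P_j\Big)+4M\leq1+2\cdot4L\cdot\frac43+4M\leq16M.
\end{align*}
By \eqref{eq:values}, $\langle\nabla F_i,\dot X\rangle=-1$ for all $i$. At every nonterminal point $x'\in S^\circ$, some segment continues forward within $S$, and its velocity satisfies $\langle\nu,\dot X\rangle\leq0$ for all $\nu\in\widehat N_S(x')$. It follows that
\begin{align}\label{eq:residual}
\Big\|\sum_{i\in I}\lambda_i\nabla F_i+\nu\Big\|\geq\frac1{4\sqrt M}\qquad\text{for all }\lambda\in\Lambda,\ \nu\in\widehat N_S(x').
\end{align}
There are finitely many terminal points and $B$ is closed. If $x$ were not terminal, \eqref{eq:residual} would thus hold at all $x'\in S$ near $x$. By passing to the limit, it would hold for all $\nu\in N_S(x)$, contradicting $\varepsilon_0$-stationarity.

So $x=X_{\omega,w}(t_{k+1})$, where either $k=H-1$ or $\omega^+$ is not admissible. In the latter case, $\omega$ has a heavy epoch.

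We now show that $\omega$ has no heavy epoch. Suppose it has one, and let $e$ be the last epoch all of whose steps are labeled by $\omega$. Only skips follow a heavy epoch, so $e$ is heavy. Let $n_j\leq M$ be the number of skips in its block of type $j$. Then
\begin{align*}
\|w\|_1\geq2^e\sum_{j=1}^L\sqrt{n_j/M}\geq2^e\sum_{j=1}^L\frac{n_j}M>2^e\,\frac L2.
\end{align*}
Step $k+1$ lies in epoch $e+1$, so $t_{k+1}<4L\,2^e$. By \eqref{eq:values}, $\Psi(x)>5L\,2^e-4L\,2^e\geq2L$, a contradiction.

Thus $k=H-1$, and each of the first $E-1$ epochs contains at least $LM/2$ links. The coefficient of each corresponding $v_l$ in $y$ is at least $2r_1=4/\sqrt M$.
\end{proof}

For $0\leq q<H$, let $S_q$ be the union of $B$ and of the segments of admissible words with at most $q$ links. This set depends on the hidden vectors only through $v_1,\dots,v_{q+1}$. Let $\Pi_q$ be the orthogonal projection of $\R^d$ onto the span of $v_{q+1},\dots,v_H$, and put $\xi:=1/(RM)$.

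\begin{lemma}[One new direction per query]\label{l:hide}
Let $z=(z_c,z_y)\in\R^n$. If $\|z_y\|>R+2\rho$ or $\|\Pi_qz_y\|\leq\xi$, then $\Proj_S(z)=\Proj_{S_q}(z)$.
\end{lemma}
\begin{proof}
Let $x=(c,y)\in S\setminus S_q$. It suffices to find a point of $S$ strictly closer to $z$.

Suppose first that $u:=\|z_y\|-R-2\rho>0$. Let $\bar y$ be the projection of $z_y$ onto the ball of radius $R+2\rho$ about the origin. The average of the squared distances from $z$ to the two points $(c\pm\hat c,\bar y)\in B$ is
\begin{align*}
\|c-z_c\|^2+\rho^2+u^2<\|c-z_c\|^2+(u+2\rho)^2\leq\|x-z\|^2,
\end{align*}
where we used $\|y\|\leq R$. So one of these two points is closer.

Suppose now that $\|\Pi_qz_y\|\leq\xi$. We have $x=X_{\omega,w}(t)$ for an admissible word $\omega$ with more than $q$ links. Let $\tilde\omega$ be obtained by keeping the first $q$ links and turning the others into skips. This word is admissible, because the labels before each remaining link are unchanged. Let $U_j$ be the sum of $r_s^2$ over the converted steps of type $j$, and put
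\begin{align*}
U:=\sum_{j=1}^L\alpha_j(t)^2U_j\geq r_1^2=\frac4M.
\end{align*}
Choose $\tilde w_j\in\{\pm(w_j^2+U_j)^{1/2}\}$ at random with mean $w_j$. This is possible since $w_j$ lies between the two values. Then $\tilde w\in W(\tilde\omega)$, and $\tilde w_j$ has variance $U_j$.

Let $(\tilde c,\tilde y):=X_{\tilde\omega,\tilde w}(t)\in S$. The vector $\tilde c$ is affine in $\tilde w$ and has mean $c$. Hence
\begin{align*}
\mathbb E\|\tilde c-z_c\|^2-\|c-z_c\|^2=\sum_{j=1}^L\big(L(1-\phi_j(t))^2+\phi_j(t)^2\big)U_j\leq U.
\end{align*}
The vector $\tilde y$ is not random. It has the same coefficients as $y$ on $v_1,\dots,v_q$, and the last terms in the definitions of $y$ and $\tilde y$ have equal norms. Therefore $\|y\|^2-\|\tilde y\|^2=4U$, the difference $y-\tilde y$ lies in the range of $\Pi_q$, and $\|y-\tilde y\|\leq2R$. This gives
\begin{align*}
\|\tilde y-z_y\|^2-\|y-z_y\|^2=-4U+2\langle\Pi_qz_y,y-\tilde y\rangle\leq-4U+4R\xi.
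\end{align*}
Adding the two estimates, we obtain
\begin{align*}
\mathbb E\|(\tilde c,\tilde y)-z\|^2-\|x-z\|^2\leq-3U+4R\xi\leq-\frac{12}M+\frac4M<0.
\end{align*}
So some realization of $(\tilde c,\tilde y)$ is closer to $z$ than $x$.
\end{proof}

The random signs above form one step of a martingale with prescribed absolute value. This is a discrete analogue of the parabolic martingale of stochastic analysis; see \cite{Emery}.

\subsection{Proof of the lower bound and consequences}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Take
\begin{align*}
L:=\lfloor\log_2m\rfloor,\qquad M:=\Big\lfloor\Big(\frac G{110\,\varepsilon}\Big)^2\Big\rfloor,\qquad E:=\Big\lfloor\log_2\frac\Delta\eta\Big\rfloor-1.
\end{align*}
The hypotheses give $M\geq L\geq1$ and $E\geq2$. Moreover,
\begin{align*}
L\geq\frac12\log_2m,\qquad M\geq\frac{G^2}{24200\,\varepsilon^2},\qquad E-1\geq\frac14\log_2\frac\Delta\eta.
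\end{align*}
So the number $N$ of queries allowed in the theorem satisfies $N<(E-1)LM/2$.

We use the objectives $\frac G{27}F_i$ on the set $\theta S$, where $\theta:=27\eta/(GL)$. Their values at $\theta x$ are $\frac\eta LF_i(x)$. By Lemma~\ref{l:constants} and the inequality $2^{E+1}\eta\leq\Delta$, this problem satisfies \eqref{eq:assume}. A point $\theta x$ is an $(\varepsilon,\eta)$-solution of it if and only if $x$ is an $(\varepsilon_0,L)$-solution of the unscaled problem, where
\begin{align*}
\varepsilon_0:=\frac{27\varepsilon}G\leq\frac{27}{110\sqrt M}<\frac1{4\sqrt M}.
\end{align*}
In view of \eqref{eq:proj}, we may therefore consider an algorithm that computes $N$ projections onto the unscaled set $S$ and seeks an $(\varepsilon_0,L)$-solution.

Let $(v_1,\dots,v_H)$ be a uniformly random orthonormal frame, independent of the seed of the algorithm. Consider the simulated run in which the queries $z^0,\dots,z^{N-1}$ are answered by $\Proj_{S_q}(z^q)$, $q=0,\dots,N-1$, and let $z^N$ be its output. By induction, $z^q$ is a function of the seed and of $v_1,\dots,v_q$. Conditionally on these, each $v_l$ with $l>q$ is uniform on the unit sphere of a subspace of dimension $d-q$. The conditional expectation of $\|\Pi_qz^q_y\|^2$ is thus at most $H\|z_y^q\|^2/(d-H)$.

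Let $\mathcal B$ be the event that some $q\leq N$ satisfies both $\|z_y^q\|\leq R+2\rho$ and $\|\Pi_qz_y^q\|>\xi$. Since $N+1\leq H$, Markov's inequality yields
\begin{align*}
\mathbb P(\mathcal B)\leq\frac{H^2(R+2\rho)^2}{(d-H)\,\xi^2}.
\end{align*}
We fix $d$, depending only on $E$, $L$, and $M$, so that this is less than $1/2$.

Outside $\mathcal B$, Lemma~\ref{l:hide} shows that every simulated answer is the true answer. The true run then coincides with the simulated one and outputs $z^N$. This output satisfies either $\|z_y^N\|>R$ or
\begin{align*}
|\langle z_y^N,v_{N+1}\rangle|\leq\xi<4/\sqrt M.
\end{align*}
As $N+1\leq\lceil(E-1)LM/2\rceil$, Lemma~\ref{l:solutions} shows that $z^N$ is not a solution. The probability of success, averaged over the frame, is therefore less than $1/2$. Hence it is less than $1/2$ for some fixed frame.
\end{proof}

Theorems~\ref{t:upper} and \ref{t:lower} together determine the complexity.

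\begin{corollary}[Tight complexity]\label{c:tight}
Let the parameters be as in Theorem~\ref{t:lower}, and suppose that $\kappa\Delta\leq G^2\log_2m\,\log_2(\Delta/\eta)$, which holds in particular if $\kappa=0$. Over all dimensions and all problems \eqref{eq:prob} satisfying \eqref{eq:assume}, the optimal worst-case number of weighted steps for finding an $(\varepsilon,\eta)$-solution is
\begin{align*}
\Theta\Big(\frac{G^2}{\varepsilon^2}\,\log m\,\log\frac\Delta\eta\Big).
\end{align*}
This holds for deterministic algorithms and for randomized algorithms with success probability $1/2$.
\end{corollary}

\begin{corollary}[Exact simultaneous descent]\label{c:exact}
Let $G,\Delta>0$, $0<\varepsilon\leq G/110$, and $N\in\mathbb N$. There are a dimension $n$ and two linear objectives on $\R^n$, with gradients of norm at most $G$, such that the following holds. For every randomized algorithm taking at most $N$ weighted steps, there is a compact set $S\ni0$ satisfying \eqref{eq:assume} with $x^0=0$ on which the algorithm finds an $(\varepsilon,0)$-solution with probability less than $1/2$. On the same set, one max-type step finds such a solution.
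\end{corollary}
\begin{proof}
Every $(\varepsilon,0)$-solution is an $(\varepsilon,\eta)$-solution. Apply Theorem~\ref{t:lower} with $m=2$ and $\eta$ so small that its bound exceeds $N$. Here $L=1$, so the gradients have norm $\frac G{27}\sqrt{201}<G$. The last assertion is Proposition~\ref{p:max}.
\end{proof}

\begin{remark}[Globally Lipschitz objectives]\label{r:global}
For large $m$, our linear objectives are $G$-Lipschitz on $S$, but their gradients have norm of order $G\sqrt{\log m}$. This is not the source of the factor $\log m$. With other absolute constants, Theorem~\ref{t:lower} also holds for nonlinear objectives that are $G$-Lipschitz on all of $\R^n$.

To see this, let $\chi_j$ equal $1$ at both endpoints of every block on which $\phi_j\not\equiv0$, and $0$ at all other block endpoints. Interpolate on each block by a rescaled copy of $3s^2-2s^3$, and extend by constants to $\R$. Then $\chi_j$ is continuously differentiable, takes values in $[0,1]$, and equals $1$ wherever $\phi_j\neq0$. At each time at most five of the $\chi_j$ are nonzero. Since $2^e\leq2+t/L\leq2^{e+1}$ in epoch $e$, we have $\sum_j|\chi_j'(t)|\leq15/(2+t/L)$ whenever $2+t/L>0$. The open set
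\begin{align*}
\Omega:=\{(t,a,b,y)\mid\|b\|_\infty<2(2+t/L)\}
\end{align*}
contains $S$, because $|b_j|\leq|w_j|<2^{e+1}$ in epoch $e$. For two points of $\Omega$ with $t\leq\tilde t$,
\begin{align*}
\sum_{j=1}^L|\chi_j(t)b_j-\chi_j(\tilde t)\tilde b_j|\leq30(\tilde t-t)+\sqrt5\,\|b-\tilde b\|.
\end{align*}
Replacing $b_j$ by $\chi_j(t)b_j$ in the definition of $F_i$ thus gives a function that is $302$-Lipschitz and continuously differentiable on $\Omega$ and agrees with $F_i$ on $S$. Extend it from $\Omega$ to $\R^n$ with the same Lipschitz constant \cite{McShane}. The oracle does not change, since it depends only on the values on $S$. The proof of Lemma~\ref{l:solutions} remains valid, since it uses only these values and the continuity of the gradients near $S$.
\end{remark}

\section{Conclusion}
\label{s:conclu}

We have measured the difference between the max-type subproblem of \cite{TDN} and ordinary proximal steps on weighted sums. On nonconvex sets in high dimension, exact simultaneous descent to an approximately stationary point cannot be obtained from a bounded number of weighted steps. If each objective may rise by $\eta$, then weighted steps suffice, and in the parameter range of Corollary~\ref{c:tight} their optimal number is of order $G^2\varepsilon^{-2}\log m\,\log(\Delta/\eta)$.

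Three questions remain. Our hard instances place the nonconvexity in the constraint set, and we do not prove the same bound when $S$ is convex and only the functions $f_i$ are nonconvex. Their dimension grows with the bound, so the complexity in fixed dimension is open. Finally, we do not determine the optimal dependence on $m$ when $\varepsilon$ is much larger than $G/\sqrt{\log m}$.

\end{document}
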